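# Weakly open vector equations on acute cones: global convergence of the regularized smoothing Newton algorithm under a nonsingularity assumption

Claude

*Autonomous unpublished manuscript*

**Abstract** Hayashi proved that the regularized smoothing Newton algorithm converges globally for mixed nonlinear second-order cone complementarity problems with a Cartesian $P_0$ function and a nonempty bounded solution set. We keep the assumption on the solution set and replace the $P_0$ assumption by a strictly weaker, pointwise one. For problems without free variables, it suffices that the Newton matrices be nonsingular at every point and for all positive parameters. This is also necessary for the Newton step to be always uniquely defined. With free variables, we require that the matrices stay nonsingular when a nonnegative diagonal matrix is added to the free block. The result holds for continuously differentiable functions and every closed convex cone contained in its dual. Examples show that neither the condition on the free block nor the condition on the cone can be omitted.

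## 1 Weakly open vector equation

Let $H:\mathbb R^N\to\mathbb R^N$ be continuous. We are concerned with the vector equation

$$H(w)=0 \tag{1.1}$$

that arises from a complementarity problem with a function $F$ and a cone $\mathcal K$. A regularized smoothing Newton algorithm applies damped Newton steps to smooth approximations $H_{\mu,\varepsilon}$ of $H$. Its convergence analysis rests on three properties of $H_{\mu,\varepsilon}$: a nonsingular Jacobian, bounded level sets, and injectivity. The first property is pointwise, and the other two are global.

Earlier analyses start from an inequality comparing the values of $F$ at two arbitrary points. Examples are the $P_0$ property on the nonnegative orthant [3, 14], monotonicity on second-order and symmetric cones [9, 10], and the Cartesian $P_0$ property on products of second-order cones [8, 12]. The result closest to ours is Hayashi's Theorem 3.4 in [8]. For a single second-order cone without free variables, its Cartesian $P_0$ hypothesis is just monotonicity. Chua and Yi [2] and Chua, Lin and Yi [1] analyze related methods for nonmonotone functions on symmetric cones. Their hypothesis, called uniform nonsingularity, is again a two-point inequality.

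We show that, if $\mathcal K$ is contained in its dual and there are no free variables, then nonsingularity of the Jacobians for all $\mu,\varepsilon>0$ already implies the two global properties (Theorem 3.2). With free variables, the same holds under the stronger nonsingularity condition of Assumption A below. Global convergence follows when the solution set is nonempty and bounded (Theorem 3.3). No growth condition on $F$ and no bound on the inverse Jacobians is needed. On second-order cones, our assumption is strictly weaker than the Cartesian $P_0$ property and than uniform nonsingularity.

This section collects the topological tools. Section 2 describes the problem and the algorithm, and Section 3 contains the main results. We write $G'$ for the Jacobian of $G$, and $\|\cdot\|$ for the Euclidean norm.

### 1.1 Weak openness property

A function $H$ is *weakly univalent* if it is a limit of continuous injective functions, uniformly on bounded sets [4, 7]. Our starting point is a weaker notion.

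**Definition 1.1 (weak openness property)** *A function $H:\mathbb R^N\to\mathbb R^N$ is called weakly open if it is a limit, uniformly on bounded sets, of continuous functions that map open sets to open sets.*

Weakly univalent functions are weakly open by invariance of domain. Limits of $C^1$ functions with nonsingular Jacobians are weakly open by the inverse function theorem. Weak openness is preserved by translations of the argument and of the value. By a diagonal argument, it is also preserved by limits that are uniform on bounded sets.

**Lemma 1.1** *Let $H$ be weakly open, and let $B$ be a closed ball with center $w_0$ and positive radius. If $q\in\mathbb R^N$ satisfies*

$$\|H(w_0)-q\|<\min_{w\in\partial B}\|H(w)-q\|,$$

*then $H(w)=q$ for some $w\in B$.*

**Proof.** Let $H_k$ be continuous open functions converging to $H$. For large $k$, the strict inequality also holds for $H_k$. Hence $\|H_k(\cdot)-q\|$ attains its minimum over $B$ at an interior point $w_k$. Since $H_k$ is open, this minimum is zero. Any accumulation point of $\{w_k\}$ solves $H(w)=q$. ■

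### 1.2 Sequential approximation by homeomorphisms

We use the classical global inversion theorem in the following form.

**Lemma 1.2** [11, Thm. 5.3.8] *Let $G:\mathbb R^N\to\mathbb R^N$ be a local homeomorphism such that $\{w:\|G(w)\|\le\beta\}$ is bounded for every $\beta$. Then $G$ is a homeomorphism onto $\mathbb R^N$.*

The next lemma is a variant of [8, Thm. 1.1] and of the connectedness results in [7]. We include its short proof.

**Lemma 1.3** *Let $H_k$ be homeomorphisms of $\mathbb R^N$ onto itself that converge to $H$ uniformly on bounded sets. Put $S:=H^{-1}(0)$, and let $\{u^k\}$ satisfy $H_k(u^k)\to0$.*

(i) *Every accumulation point of $\{u^k\}$ lies in $S$.*

(ii) *If $U$ is a bounded open set with $U\cap S\ne\emptyset$ and $\partial U\cap S=\emptyset$, then $S\subseteq U$, and $u^k\in U$ for all large $k$.*

**Proof.** Part (i) follows from the uniform convergence and the continuity of $H$.

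For (ii), let $\delta:=\min_{\partial U}\|H\|>0$ and $L_k:=\{w:\|H_k(w)\|\le\delta/2\}$. The set $L_k$ is homeomorphic to a ball, and so it is connected. For large $k$, it misses $\partial U$ and contains a fixed point of $U\cap S$. Hence $L_k\subseteq U$. For large $k$, it also contains $u^k$ and any prescribed point of $S$. ■

## 2 Regularized smoothing Newton algorithm for mixed complementarity problem over an acute cone

The dual of a closed convex cone $C$ is $C^*:=\{s: s^\top d\ge0\text{ for all }d\in C\}$. We call $C$ *acute* if $C\subseteq C^*$, so right angles are allowed.

Let $\mathcal K\subseteq\mathbb R^n$ be an acute closed convex cone, let $\ell\ge0$, and let $F=(F_1,F_2):\mathbb R^n\times\mathbb R^\ell\to\mathbb R^n\times\mathbb R^\ell$ be continuously differentiable. The problem is to find $w=(x,y,p)$ with

$$x\in\mathcal K,\quad y\in\mathcal K^*,\quad x^\top y=0,\quad y=F_1(x,p),\quad F_2(x,p)=0. \tag{2.1}$$

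We denote its solution set by $S$ and call the components of $p$ free variables. The following cones are covered.

(i) Products $\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$ of second-order cones, where $\mathcal K^1=\mathbb R_+$ and $\mathcal K^r=\{(z_1,\bar z)\in\mathbb R\times\mathbb R^{r-1}:z_1\ge\|\bar z\|\}$. This is the setting of [8].

(ii) All other self-dual cones, such as the cone of positive semidefinite matrices.

(iii) Closed convex subcones of self-dual cones, such as the doubly nonnegative and the completely positive cones.

### 2.1 Natural residual equation

Let $P_C$ be the Euclidean projection onto a closed convex cone $C$. It is characterized by

$$P_C(z)\in C,\qquad P_C(z)-z\in C^*,\qquad P_C(z)^\top(P_C(z)-z)=0. \tag{2.2}$$

Thus $S$ is the zero set of

$$H_{\rm NR}(x,y,p):=\begin{pmatrix}x-P_{\mathcal K}(x-y)\\ F_1(x,p)-y\\ F_2(x,p)\end{pmatrix}.$$

### 2.2 Smoothed and regularized equation

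Fix a family of continuously differentiable functions $P_\mu:\mathbb R^n\to\mathbb R^n$, $\mu>0$, such that

$$c_\mu:=\sup_z\|P_\mu(z)-P_{\mathcal K}(z)\|<\infty,\qquad \lim_{\mu\searrow0}c_\mu=0. \tag{2.3}$$

Such a family exists for every $\mathcal K$. For instance, one can convolve $P_{\mathcal K}$ with a smooth probability density supported in the ball of radius $\mu$ about the origin.

For second-order cones, the papers [5, 8, 9] use a convex $C^1$ function $\hat g$ with $0<\hat g'<1$ and $\hat g(\alpha)-\max\{\alpha,0\}\to0$ as $|\alpha|\to\infty$. On a block $z=(z_1,\bar z)$ they set

$$P_\mu(z):=\frac\mu2\,\hat g\Big(\frac{\lambda_1}\mu\Big)\binom{1}{-u}+\frac\mu2\,\hat g\Big(\frac{\lambda_2}\mu\Big)\binom1u, \tag{2.4}$$

where $\lambda_1=z_1-\|\bar z\|$, $\lambda_2=z_1+\|\bar z\|$, and $u$ is a unit vector with $\bar z=\|\bar z\|u$. On a one-dimensional block they set $P_\mu(z):=\mu\hat g(z/\mu)$. This function is continuously differentiable [5]. It satisfies (2.3) because $0\le\hat g(\alpha)-\max\{\alpha,0\}\le\hat g(0)$.

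For $\mu,\varepsilon>0$, define

$$H_{\mu,\varepsilon}(x,y,p):=\begin{pmatrix}x-P_\mu(x-y)\\ F_1(x,p)+\varepsilon x-y\\ F_2(x,p)+\varepsilon p\end{pmatrix}.$$

We write $H_{0,\varepsilon}$ for the same function with $P_{\mathcal K}$ in place of $P_\mu$. By (2.3), $H_{\mu,\varepsilon}\to H_{\rm NR}$ uniformly on bounded sets as $(\mu,\varepsilon)\to(0,0)$. We call $H'_{\mu,\varepsilon}(w)$ a *Newton matrix*.

### 2.3 The algorithm

The following is Algorithm 2 of [8], which goes back to [9], with the choice of the parameters left open.

**Algorithm 1 (Regularized smoothing Newton algorithm)**

> **Step 0** Take $\theta\in(0,1)$, $\sigma\in(0,1/2)$, $w^0\in\mathbb R^{2n+\ell}$ and $\mu_0,\varepsilon_0,\beta_0>0$. Put $k:=0$.
>
> **Step 1** Stop if $H_{\rm NR}(w^k)=0$.
>
> **Step 2** Put $G:=H_{\mu_k,\varepsilon_k}$ and $v^0:=w^k$. For $j=0,1,\dots$, do the following.
>
> > **2.1** Solve $G'(v^j)d^j=-G(v^j)$.
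> >
> > **2.2** If $\|G(v^j+d^j)\|\le\beta_k$, put $w^{k+1}:=v^j+d^j$ and go to Step 3.
> >
> > **2.3** Let $t_j$ be the largest $t\in\{1,\theta,\theta^2,\dots\}$ with $\|G(v^j+td^j)\|^2\le(1-2\sigma t)\|G(v^j)\|^2$. Put $v^{j+1}:=v^j+t_jd^j$.
> >
> > **2.4** If $\|G(v^{j+1})\|\le\beta_k$, put $w^{k+1}:=v^{j+1}$ and go to Step 3.
>
> **Step 3** Take $\mu_{k+1},\varepsilon_{k+1},\beta_{k+1}>0$ by any rule under which the three sequences tend to zero. Increase $k$ by one and return to Step 1.

The rule of [8] starts from $\mu_0=\varepsilon_0=\|H_{\rm NR}(w^0)\|$ and bounds all three parameters by geometric sequences tending to zero. Our convergence theorem therefore applies to that algorithm without modification.

## 3 Global convergence under nonsingularity assumption

### 3.1 Nonsingularity assumption

**Assumption A** *The matrix $H'_{\mu,\varepsilon}(w)+\operatorname{diag}(0,0,\Delta)$ is nonsingular for all $\mu,\varepsilon>0$, all $w\in\mathbb R^{2n+\ell}$, and all nonnegative diagonal matrices $\Delta\in\mathbb R^{\ell\times\ell}$.*

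For $\ell=0$, the assumption says only that the Newton matrices are nonsingular.

Suppose that $B:=P'_\mu(x-y)$ is invertible. If $(\xi_x,\xi_y,\xi_p)$ lies in the kernel of the matrix in Assumption A, then the first block row gives $\xi_y=-(B^{-1}-I)\xi_x$. Eliminating $\xi_y$ shows that the matrix is nonsingular if and only if

$$F'(x,p)+\varepsilon I+\operatorname{diag}(B^{-1}-I,\ \Delta) \tag{3.1}$$

is nonsingular.

To compare Assumption A with earlier hypotheses, let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$. Split $\mathbb R^{n+\ell}$ into blocks of sizes $n_1,\dots,n_m,1,\dots,1$. The function $F$ has the *Cartesian $P_0$ property* if, whenever $z\ne\tilde z$, some block $i$ satisfies

$$z^i\neq\tilde z^i\quad\text{and}\quad(z^i-\tilde z^i)^\top(F^i(z)-F^i(\tilde z))\ge0.$$

Let $\mathcal D$ be the set of symmetric block diagonal matrices of the following form. A block of size one is a positive number. A larger block has eigenvectors $(1,-u)$ and $(1,u)$, for some unit vector $u$, with eigenvalues $d_1,d_2>0$. On their orthogonal complement it equals $tI$, where

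$$\min\{d_1,d_2\}\le t\le\max\{d_1,d_2\}. \tag{3.2}$$

**Proposition 3.1** *Let $\mathcal K$ be a product of second-order cones, and let $P_\mu$ be given by (2.4). Then each of the following statements implies the next.*

(i) *$F$ has the Cartesian $P_0$ property.*

(ii) *$F'(z)+D$ is nonsingular for all $z\in\mathbb R^{n+\ell}$ and $D\in\mathcal D$.*

(iii) *Assumption A holds.*

**Proof.** The first implication is the argument of [8, Thm. 3.2]. Given $\xi\ne0$, apply (i) to $z+s\xi$ and $z$. Let $s\searrow0$ along a sequence for which the block $i$ is constant. This gives $\xi^i\ne0$ and $(\xi^i)^\top(F'(z)\xi)^i\ge0$. The blocks of $D$ are positive definite, so $(F'(z)+D)\xi\neq0$.

For the second implication, we use the Jacobian of (2.4), computed in [5]. A block of $B$ equals $\hat g'(z_1/\mu)I$ if it has size one or if $\bar z=0$. Otherwise it has eigenvectors $(1,-u)$ and $(1,u)$, with eigenvalues $\hat g'(\lambda_1/\mu)$ and $\hat g'(\lambda_2/\mu)$. On their orthogonal complement it has the eigenvalue

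$$\frac{\hat g(\lambda_2/\mu)-\hat g(\lambda_1/\mu)}{(\lambda_2-\lambda_1)/\mu}.$$

By convexity, this number lies between the other two eigenvalues, and all three lie in $(0,1)$. The function $b\mapsto b^{-1}-1+\varepsilon$ is positive and decreasing on $(0,1)$. Hence (3.1) has the form $F'(x,p)+D$ with $D\in\mathcal D$. ■

**Remark** For $\ell=0$, the uniform nonsingularity of [1, 2] asks for a constant $c>0$ such that

$$\|F(x)-F(\tilde x)+D(x-\tilde x)\|\ge c\|x-\tilde x\|$$

for all $x,\tilde x$. On second-order cones, $D$ ranges over the matrices described above, with arbitrary nonnegative eigenvalues and without (3.2). Differentiating shows that this property also implies (ii).

**Example 3.1** Let $\mathcal K=\mathcal K^3$, $\ell=0$, $q\in\mathbb R^3$, and

$$F(x):=(x_1+\arctan x_1,\ -x_2+2x_3,\ -2x_2-x_3)+q.$$

Put $a:=1+(1+x_1^2)^{-1}\in(1,2]$. For $D\in\mathcal D$, put $\alpha:=(d_1+d_2)/2$ and $\gamma:=(d_2-d_1)/2$. Rotations of the $(x_2,x_3)$-plane commute with $F'(x)$, so we may take $u=(1,0)$. Then

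$$\begin{aligned}\det(F'(x)+D)&=\det\begin{pmatrix}a+\alpha&\gamma&0\\ \gamma&\alpha-1&2\\0&-2&t-1\end{pmatrix}\\&=(t-1)\big[d_1d_2+(a-1)\alpha-a\big]+4(a+\alpha).\end{aligned}$$

If $t\ge1$, the bracket is at least $-2$, and $t-1<2\alpha$ by (3.2). If $t<1$, then (3.2) gives $\min\{d_1,d_2\}<1$, so $d_1d_2<2\alpha$ and the bracket is less than $3\alpha$. In both cases the determinant is positive. Thus Assumption A holds for every $\hat g$.

The solution set is nonempty and bounded for every $q$. Indeed, $F$ differs by a bounded function from the linear map $Mx:=(x_1,-x_2+2x_3,-2x_2-x_3)$. The conditions $x\in\mathcal K$, $x^\top Mx=0$ and $Mx\in\mathcal K$ give $x_1=\|\bar x\|$ and $x_1\ge\sqrt5\|\bar x\|$, so $x=0$. The natural residual function for $M$ is therefore positively homogeneous and vanishes only at the origin. It follows that $\|H_{\rm NR}(w)\|\to\infty$ as $\|w\|\to\infty$. Since $H_{\rm NR}$ is weakly open, Lemma 1.1 on a large ball provides a zero.

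On the other hand, $x^\top(F(x)-F(0))=-\|x\|^2$ whenever $x_1=0$. Hence $F$ is not a Cartesian $P_0$ function. It is not uniformly nonsingular either, because the determinant above vanishes for $d_1=d_2=9$ and $t=1/2$.

### 3.2 A Gale–Nikaido inequality on acute cones

In this subsection, $F:\mathbb R^\nu\to\mathbb R^\nu$ need only be continuous. For a closed convex cone $C\subseteq\mathbb R^\nu$, define $G_C:\mathbb R^{2\nu}\to\mathbb R^{2\nu}$ by

$$G_C(z,s):=\big(z-P_C(z-s),\ F(z)-s\big).$$

We recall some facts about faces, which we always take to be nonempty [13, Secs. 11 and 18].

- Every face of $C$ is a closed convex cone. For $b\in C^*$, the set $C\cap b^\perp$ is a face.
- Each $d\in C$ belongs to a smallest face $C(d)$, and $d$ is in the relative interior of $C(d)$.
- A proper face of $C$ has smaller dimension than $C$. It is contained in a proper face of the form $C\cap b^\perp$ with $b\in C^*$.

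All dual cones are taken in $\mathbb R^\nu$. Faces of an acute cone are acute.

**Lemma 3.1** *If $G_C$ is weakly open, then $G_E$ is weakly open for every face $E$ of $C$.*

**Proof.** First let $E=C\cap b^\perp$ with $b\in C^*$. Fix $z$ and let $t>0$. The point $u_t:=P_C(z-tb)$ minimizes $\frac12\|u-z\|^2+t\,b^\top u$ over $C$. Therefore

$$\tfrac12\|u_t-z\|^2+t\,b^\top u_t\le\tfrac12\|P_E(z)-z\|^2.$$

Both terms on the left are nonnegative. So $u_t$ is bounded, and every accumulation point as $t\to\infty$ lies in $E$ and is at least as close to $z$ as $P_E(z)$. Hence $P_C(z-tb)\to P_E(z)$. The convergence is uniform on bounded sets, since all these functions of $z$ are nonexpansive. Consequently,

$$G_C(z,s+tb)+(0,tb)=\big(z-P_C(z-s-tb),\ F(z)-s\big)$$

converges to $G_E(z,s)$ uniformly on bounded sets. The left side is a translate of $G_C$, so $G_E$ is weakly open.

An arbitrary proper face of $C$ is a face of some $C\cap b^\perp$ of smaller dimension than $C$. Induction on $\dim C$ completes the proof. ■

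The next lemma provides a short step in the cone along which $F$ increases in the dual order.

**Lemma 3.2** *Let $E\ne\{0\}$ be an acute closed convex cone such that $G_E$ is weakly open. For every $v\in\mathbb R^\nu$ and $\rho>0$, there exists $h\in E$ with*

$$0<\|h\|\le\rho,\qquad F(v+h)-F(v)\in E^*.$$

**Proof.** Take $e\in E\setminus\{0\}$. Let $B$ be the closed ball of radius $\rho$ about $(v,v)$, and put $q_\delta:=(v,\ F(v)-v+\delta e)$. Note that $G_E(v,v)=q_0$.

Either $G_E$ takes the value $q_0$ on $\partial B$, or Lemma 1.1 shows that it takes the value $q_\delta$ in $B$ for some small $\delta>0$. In both cases there are $\delta\ge0$ and $(z,s)\in B$ with $(z,s)\ne(v,v)$ and $G_E(z,s)=q_\delta$.

Put $h:=z-v$, so that $\|h\|\le\rho$. The first component of the equation gives $h=P_E(z-s)\in E$. By (2.2), $s-v=h-(z-s)\in E^*$. Since $e\in E\subseteq E^*$, the second component gives

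$$F(v+h)-F(v)=\delta e+(s-v)\in E^*.$$

Suppose that $h=0$. Then $\delta e+(s-v)=0$. Taking the inner product with $e$ yields $\delta=0$, and then $s=v$. This contradicts $(z,s)\ne(v,v)$. ■

We now turn this local statement into a global one, which is a conic form of semimonotonicity. The use of an extremal point together with induction over faces follows the proof of the Gale–Nikaido inequality for functions with $P$-matrix Jacobians on rectangles [6]. Here Lemmas 3.1 and 3.2 take the place of the properties of $P$-matrices.

**Theorem 3.1** *Let $C$ be an acute closed convex cone such that $G_C$ is weakly open. For every $v\in\mathbb R^\nu$ and $d\in C\setminus\{0\}$, there exists a unit vector $e\in C(d)$ with*

$$e^\top\big(F(v+d)-F(v)\big)\ge0.$$

**Proof.** We use induction on the dimension of $E:=C(d)$. Assume that the assertion holds, for all base points, for nonzero vectors whose smallest face has lower dimension. This assumption is vacuous when $\dim E=1$. Suppose, for a contradiction, that

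$$e^\top\big(F(v+d)-F(v)\big)<0\qquad\text{for all }e\in E\setminus\{0\}. \tag{3.3}$$

Consider the set

$$A:=\{u\in E:\ d-u\in E,\ \ F(v+u)-F(v)\in E^*\}.$$

It is closed and contains $0$. It is bounded, because acuteness gives $u^\top(d-u)\ge0$ and hence $\|u\|\le\|d\|$. Choose $u\in A$ of maximal norm. By (3.3) and the definition of $A$,

$$e^\top\big(F(v+d)-F(v+u)\big)<0\qquad\text{for all }e\in E\setminus\{0\}. \tag{3.4}$$

In particular, $d-u\ne0$. The face $C(d-u)$ is contained in $E$. If the inclusion were strict, the induction hypothesis for $v+u$ and $d-u$ would contradict (3.4). So $d-u$ lies in the relative interior of $E$.

By Lemma 3.1, $G_E$ is weakly open. Apply Lemma 3.2 at $v+u$, with $\rho$ so small that $d-u-h\in E$ for all $h\in E$ with $\|h\|\le\rho$. We obtain $h\in E\setminus\{0\}$ with $d-u-h\in E$ and $F(v+u+h)-F(v+u)\in E^*$. Then $u+h\in A$. By acuteness,

$$\|u+h\|^2\ge\|u\|^2+\|h\|^2>\|u\|^2,$$

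which contradicts the choice of $u$. ■

### 3.3 Level sets and global invertibility

On the orthant, coercivity of a regularized $P_0$ problem is proved by comparing a point with its bounded part; see [3]. For a general acute cone, we construct the comparison point one face at a time. Write $F_\varepsilon(z):=F(z)+\varepsilon z$.

**Lemma 3.3** *Let $F:\mathbb R^\nu\to\mathbb R^\nu$ be continuous, and let $C\subseteq\mathbb R^\nu$ be an acute closed convex cone such that $G_C$ is weakly open. Given $\varepsilon>0$ and $\rho\ge0$, define*

$$\rho_0:=\rho,\qquad \rho_{j+1}:=\rho_j+\frac1\varepsilon\Big(\rho+\max_{\|v\|\le\rho_j}\|F_\varepsilon(v)\|\Big).$$

*Suppose that $\|a\|\le\rho$, $\|q\|\le\rho$, and*

$$z-a\in C,\qquad s\in C^*,\qquad s^\top(z-a)=0,\qquad F_\varepsilon(z)=q+s. \tag{3.5}$$

*Then $\|z\|\le\rho_\nu$.*

**Proof.** We construct points $v_j$ such that

$$\|v_j\|\le\rho_j,\qquad d_j:=z-v_j\in C\cap s^\perp,\qquad\dim C(d_j)\le\nu-j.$$

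Start with $v_0:=a$. If $d_j=0$, then $\|z\|\le\rho_j\le\rho_\nu$ and we are done. By the dimension bound, this happens for some $j\le\nu$.

Let $d_j\ne0$. Theorem 3.1 gives a unit vector $e\in C(d_j)$ with $e^\top(F(z)-F(v_j))\ge0$. Since $C\cap s^\perp$ is a face containing $d_j$, we have $e^\top s=0$. Therefore

$$\varepsilon\,e^\top d_j\le e^\top\big(F_\varepsilon(z)-F_\varepsilon(v_j)\big)=e^\top\big(q-F_\varepsilon(v_j)\big)\le\varepsilon(\rho_{j+1}-\rho_j). \tag{3.6}$$

If $t\ge0$ and $d_j-te\in C(d_j)$, then acuteness gives $e^\top(d_j-te)\ge0$, that is, $t\le e^\top d_j$. Hence there is a largest such $t$. With this $t$, put $v_{j+1}:=v_j+te$.

By (3.6), $\|v_{j+1}\|\le\rho_{j+1}$. The point $d_{j+1}=d_j-te$ lies in $C(d_j)\subseteq C\cap s^\perp$. By the maximality of $t$, it is not in the relative interior of $C(d_j)$. Thus $\dim C(d_{j+1})<\dim C(d_j)$, as required. ■

We return to problem (2.1), with $\nu=n+\ell$.

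**Theorem 3.2** *Let $\mathcal K$ be an acute closed convex cone, let $F$ be continuously differentiable, and let $P_\mu$ satisfy (2.3). Under Assumption A, $H_{\mu,\varepsilon}$ is a $C^1$ diffeomorphism of $\mathbb R^{2n+\ell}$ onto itself for all $\mu,\varepsilon>0$. In particular, $H_{\rm NR}$ is weakly univalent.*

**Proof.** For a sign vector $\tau\in\{-1,1\}^\ell$, define the acute cone

$$C_\tau:=\mathcal K\times\tau_1\mathbb R_+\times\cdots\times\tau_\ell\mathbb R_+.$$

If $\ell=0$, there is just one such cone, namely $\mathcal K$.

We claim that $G_{C_\tau}$ is weakly open. Define $\pi_\mu:\mathbb R^\ell\to\mathbb R^\ell$ by

$$\pi_\mu(p)_i:=\tfrac12\Big(p_i+\tau_i\sqrt{p_i^2+4\mu^2}\Big).$$

As $\mu\searrow0$, this function converges uniformly to the projection onto $\prod_i\tau_i\mathbb R_+$. Its Jacobian is diagonal with entries in $(0,1)$. The functions

$$(x,p,y,r)\mapsto\begin{pmatrix}x-P_\mu(x-y)\\ p-\pi_\mu(p-r)\\ F_1(x,p)+\varepsilon x-y\\ F_2(x,p)+\varepsilon p-r\end{pmatrix} \tag{3.7}$$

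converge to $G_{C_\tau}$ uniformly on bounded sets as $(\mu,\varepsilon)\to(0,0)$.

Let $(\xi_x,\xi_p,\xi_y,\xi_r)$ lie in the kernel of the Jacobian of (3.7). The second block row gives $\xi_r=-\Delta\xi_p$, where $\Delta:=\pi_\mu'(p-r)^{-1}-I$ is a positive diagonal matrix. The other rows then say that $(\xi_x,\xi_y,\xi_p)$ lies in the kernel of $H'_{\mu,\varepsilon}(x,y,p)+\operatorname{diag}(0,0,\Delta)$. By Assumption A, the whole vector vanishes. So the functions (3.7) are open, which proves the claim.

Now fix $\mu,\varepsilon>0$ and $\beta\ge0$, and suppose that $\|H_{\mu,\varepsilon}(x,y,p)\|\le\beta$. Write $H_{0,\varepsilon}(x,y,p)=(h_1,h_2,h_3)$. By (2.3), this vector has norm at most $\beta+c_\mu$. By (2.2),

$$x-h_1\in\mathcal K,\qquad y-h_1\in\mathcal K^*,\qquad(x-h_1)^\top(y-h_1)=0.$$

Choose $\tau$ with $\tau_ip_i\ge0$ for all $i$. Then (3.5) holds with

$$C=C_\tau,\quad z=(x,p),\quad a=(h_1,0),\quad s=(y-h_1,0),\quad q=(h_1+h_2,h_3).$$

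Lemma 3.3, with $\rho=2(\beta+c_\mu)$, gives $\|(x,p)\|\le\rho_\nu$. This bound does not depend on $\tau$. Hence $y=F_1(x,p)+\varepsilon x-h_2$ is bounded as well.

Thus $H_{\mu,\varepsilon}$ has bounded level sets. By Assumption A with $\Delta=0$, it is a local $C^1$ diffeomorphism. Lemma 1.2 completes the proof. ■

**Remark** The proof of [8, Cor. 1.1] passes directly from a nonsingular Jacobian to injectivity. This implication fails for general functions, as the complex exponential shows. Theorem 3.2 establishes it for $H_{\mu,\varepsilon}$ under Assumption A, and hence in the case needed for [8, Thm. 3.4].

### 3.4 Global convergence

**Theorem 3.3** *Let $\mathcal K$ be an acute closed convex cone, let $F$ be continuously differentiable, and let $P_\mu$ satisfy (2.3). Suppose that Assumption A holds. Then, from every starting point, Algorithm 1 is well defined and each execution of Step 2 is finite. Either the algorithm stops at a solution of (2.1), or it generates an infinite sequence $\{w^k\}$ with the following properties.*

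(i) *Every accumulation point of $\{w^k\}$ solves (2.1).*

(ii) *If $S$ is nonempty and bounded, then $\{w^k\}$ is bounded and $\operatorname{dist}(w^k,S)\to0$.*

(iii) *If $S$ has an isolated point $w^*$, then $S=\{w^*\}$ and $w^k\to w^*$.*

**Proof.** Consider Step 2 for a fixed $k$, and put $\Psi:=\|G\|^2$. Each Newton system has a unique solution. If $G(v^j)=0$, then $d^j=0$ and Step 2.2 accepts the point. Otherwise $\Psi'(v^j)d^j=-2\Psi(v^j)<0$, so the line search is finite.

Suppose that Step 2 never ends. Then $\Psi(v^j)>\beta_k^2$ for all $j\ge1$. The points $v^j$ lie in $\{v:\Psi(v)\le\Psi(v^0)\}$, which is compact by Theorem 3.2. Since $G'(\cdot)^{-1}$ is continuous, the directions $d^j$ are bounded. By the uniform continuity of $\Psi'$ on compact sets, there is $\bar t\in(0,1]$ such that

$$\Psi(v^j+td^j)\le(1-2t)\Psi(v^j)+2(1-\sigma)t\beta_k^2\le(1-2\sigma t)\Psi(v^j)$$

for all $j\ge1$ and $t\in[0,\bar t\,]$. Hence $t_j\ge\theta\bar t$, and $\Psi(v^{j+1})\le(1-2\sigma\theta\bar t)\Psi(v^j)$. This forces $\Psi(v^j)\to0$, a contradiction.

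Now suppose that $\{w^k\}$ is infinite. By Theorem 3.2, Lemma 1.3 applies with $H_k:=H_{\mu_k,\varepsilon_k}$, $H:=H_{\rm NR}$ and $u^k:=w^{k+1}$. Its first part gives (i).

For (ii), let $U$ be an open ball containing $S$. Then $w^k\in U$ for large $k$. Boundedness and (i) give $\operatorname{dist}(w^k,S)\to0$. For (iii), let $U$ be an arbitrarily small open ball about $w^*$. ■

For problems without free variables, we obtain an exact characterization.

**Corollary 3.1** *Let $\mathcal K$, $F$ and $P_\mu$ be as in the first sentence of Theorem 3.3, and let $\ell=0$. The following statements are equivalent.*

(a) *$H'_{\mu,\varepsilon}(w)$ is nonsingular for all $w$ and all $\mu,\varepsilon>0$.*

(b) *$H_{\mu,\varepsilon}$ is a $C^1$ diffeomorphism of $\mathbb R^{2n}$ onto itself for all $\mu,\varepsilon>0$.*

(c) *When Step 2 is started at any point with any positive parameters, all its Newton systems have unique solutions and it ends after finitely many iterations.*

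*If they hold and $S$ is nonempty and bounded, then Algorithm 1 stops at a solution or generates a bounded sequence all of whose accumulation points are solutions.*

**Proof.** Statement (a) is Assumption A. It implies (b), (c) and the last assertion by Theorems 3.2 and 3.3 and their proofs. Clearly (b) implies (a). Finally, (c) implies (a), since a square linear system with a unique solution has a nonsingular matrix. ■

Combining Theorem 3.3 with Proposition 3.1 gives a criterion for second-order cones that does not depend on the choice of $\hat g$.

**Corollary 3.2** *Let $\mathcal K$ be a product of second-order cones, let $\ell\ge0$, and let $P_\mu$ be given by (2.4). Suppose that $F'(z)+D$ is nonsingular for all $z\in\mathbb R^{n+\ell}$ and $D\in\mathcal D$, and that $S$ is nonempty and bounded. Then Algorithm 1 stops at a solution or generates a bounded sequence all of whose accumulation points solve (2.1).*

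By Proposition 3.1, this corollary contains [8, Thm. 3.4]. By Example 3.1, it is strictly stronger, already for one three-dimensional cone.

### 3.5 Sharpness of the assumptions

The first example shows that the matrix $\Delta$ cannot be removed from Assumption A, even with one free variable.

**Example 3.2** Let $n=\ell=1$, $\mathcal K=\mathbb R_+$ and $P_\mu(z)=\mu\hat g(z/\mu)$. With $u:=x-1$, put

$$F_1(x,p):=-2u+p-3,\qquad F_2(x,p):=-u-\arctan u.$$

Problem (2.1) has the unique solution $(x,y,p)=(1,0,3)$. For $\Delta=0$ and $d:=B^{-1}-1>0$, the determinant of (3.1) is

$$d\varepsilon+(\varepsilon-1)^2+\frac1{1+u^2}>0.$$

So all Newton matrices are nonsingular.

Write $H_{\mu,1}(w)=(h_1,h_2,h_3)$. Since $P_\mu(z)\ge z$, we have $h_1\le y$. Also $h_2-h_3=\arctan u-2-y$. Thus $h_1+h_2-h_3<\pi/2-2$, and

$$\|H_{\mu,1}(w)\|>\frac{2-\pi/2}{\sqrt3}>\frac15\qquad\text{for all }w.$$

At $w^0=(1,0,4)$, the rule of [8] gives $\mu_0=\varepsilon_0=\|H_{\rm NR}(w^0)\|=1$. If $\beta_0\le1/5$, the first execution of Step 2 never ends.

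The second example shows that Theorem 3.3 fails for every pointed planar cone that is not acute.

**Example 3.3** Let $\ell=0$. After a rotation, such a cone $\mathcal K$ is generated by

$$e_1=(\cos\phi,-\sin\phi),\qquad e_2=(-\sin\phi,\cos\phi),\qquad 0<\phi<\pi/4.$$

Let $b_i$ be the inner unit normal to the edge $\mathbb R_+e_i$. Use the logarithmic barrier smoothing

$$P_\mu(z):=\operatorname*{argmin}_{v\in\operatorname{int}\mathcal K}\Big\{\tfrac12\|v-z\|^2-\mu^2\sum_{i=1}^2\ln(b_i^\top v)\Big\}.$$

The optimality condition gives $P_\mu(z)-z\in\mathcal K^*$ and $P_\mu(z)^\top(P_\mu(z)-z)=2\mu^2$. Together with (2.2), this yields $\|P_\mu(z)-P_{\mathcal K}(z)\|^2\le2\mu^2$, so (2.3) holds. Implicit differentiation gives $P_\mu'(z)^{-1}-I=d_1b_1b_1^\top+d_2b_2b_2^\top$ with $d_1,d_2>0$.

Choose $\lambda$ with $(\lambda-1)\sin\phi\cos\phi>1$, and put

$$F(x):=(-x_1-\lambda x_2,\ -x_2+\arctan x_1-2).$$

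Let $\eta:=(1+x_1^2)^{-1}$ and $J:=F'(x)+\varepsilon I$. Then

$$\det J=(\varepsilon-1)^2+\lambda\eta>0,\qquad e_i^\top Je_i=\varepsilon-1+(\lambda-\eta)\sin\phi\cos\phi>0.$$

The determinant of (3.1) equals

$$\det J+d_1e_1^\top Je_1+d_2e_2^\top Je_2+d_1d_2\det(b_1,b_2)^2,$$

which is positive. So Assumption A holds.

The function $F$ differs by a bounded function from $Mx:=(-x_1-\lambda x_2,-x_2)$. The matrix $M$ is nonsingular and $e_i^\top Me_i>0$. Hence the complementarity problem for $x\mapsto Mx$ has only the zero solution. As in Example 3.1, it follows that $S$ is nonempty and bounded.

Finally, write $H_{\mu,1}(x,y)=(h_1,h_2)$. Then

$$F(x)+x-h_1-h_2=y-h_1=P_\mu(x-y)-(x-y)\in\mathcal K^*.$$

Since $(0,1)\in\mathcal K$, the second coordinate of $h_1+h_2$ is at most $\arctan x_1-2$. Hence $\|H_{\mu,1}\|>(2-\pi/2)/\sqrt2>1/5$ everywhere. With $\varepsilon_0=1$ and $\beta_0\le1/5$, Step 2 again never ends.
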